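# The Price of Superefficiency in Estimating Directional Trend

Claude

*Autonomous unpublished manuscript*

Each of $n$ unknown directions is observed once, with independent Fisher-Langevin errors of fixed, known precision. Under average squared Euclidean loss, the naive estimator that reports the data is the unique minimax estimator. A smoother that improves upon it at some trends must therefore have larger maximum risk. This paper determines the least such increase. For an arbitrary closed class $K$ of trends, let $\mathcal E(K)$ be the Shannon capacity that the experiment loses when the trend is confined to $K$. Fix a risk level that lies between the minimax risk on $K$ and the naive risk and is bounded away from both. Attaining that level throughout $K$ costs $\exp\{-\mathcal E(K)+O(n^{1/2})\}$ in maximum risk. The coefficient of $n^{1/2}$ is found for classes of capacity $o(n^{1/2})$, which include trends of bounded variation. The main tool is a reduction that applies to every estimator: at an arbitrarily small fixed cost in risk, its maximum excess over the naive risk can be brought within a factor $\exp\{O(\log^3n)\}$ of its average excess. The results also cover isotropic models for axes, rotations, frames and planar shapes. The optimal estimators come from a minimax argument, not from an algorithm.

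*AMS classification:* 62H11, 62C15, 62C20, 62B10

*Keywords and phrases:* directional data, Stein effect, restricted risk, economical basis, channel capacity, logarithmic Sobolev inequality.

## 1. INTRODUCTION

Rock specimens of increasing age yield unit vectors $y_1,\dots,y_n$ that measure, with error, successive positions $\mu_1,\dots,\mu_n$ of the earth's magnetic pole. The naive estimator of this directional trend is the data itself. Local averages (Irving (1977)) and spherical splines (Jupp and Kent (1987)) do better when the trend is smooth. Beran (2000) sought an estimator that exploits smoothness without assuming it, and selected one from a class of monotone shrinkage smoothers by minimizing estimated risk. His analysis measures loss on the unnormalized mean vectors and lets first the precision $\kappa$ and then $n$ tend to infinity. It indicates that the selected smoother is never worse than the naive estimator, and is much better when a chosen basis represents the trend economically.

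For Gaussian means in three or more dimensions, such improvement is free (James and Stein (1961)). For directions at finite $\kappa$ it is not. The naive estimator is unique Bayes for the uniform prior and has constant risk, so every other estimator has larger maximum risk. We call the least increase in maximum risk that buys a stated improvement its *price*. To know whether a directional smoother can safely be used without assumptions is to know this price.

This paper evaluates the price for loss on the directions themselves, at any fixed and known $\kappa$. There are three findings.

(a) For every closed class $K$ of trends, and every risk level bounded away from the two ends of the feasible range, the logarithm of the price is $-\mathcal E(K)+O(n^{1/2})$. The *economy* $\mathcal E(K)$ is the least Kullback-Leibler divergence from the uniform distribution that the data can have under a prior on $K$.

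(b) Up to a fixed small change in its risk function, the maximum excess risk of any estimator can be reduced nearly to its average excess risk.

(c) On classes of capacity $o(n)$, the risk of any smoother can be matched to within an error smaller than every power of $n$, at maximum excess risk $e^{-nC+o(n)}$. Here $C$ is the capacity of one observation. No estimator that gains a fixed amount at even one trend has a better exponent.

Thus the Stein effect fails for directional data by an exponentially small and precisely known amount whenever the economy is of order $n$.

Gutmann (1982) showed that the Stein effect cannot occur on finite sample spaces. McCormack and Hoff (2022) established it asymptotically under nonpositive curvature and noted its general absence under positive curvature. Yang and Vemuri (2020) studied shrinkage on Lie groups under another model and loss. Jaffe, Santoro and Sen (2026) constructed empirical Bayes denoisers on compact manifolds and bounded their Bayes risk for independent, identically distributed parameters. These papers do not determine what improvement costs in maximum risk on a compact space. Trading Bayes risk against maximum risk is the problem of Hodges and Lehmann (1952), studied for Gaussian means by Berger (1982), Bickel (1983), and Koenker and Gu (2026). We use their passage to contaminated priors. Our lower bounds are change-of-measure arguments in the spirit of Brown and Low (1996). The main work lies in the matching upper bounds.

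Section 2 states the results. Section 3 develops inequalities for Bayes risks, Section 4 proves (b), and Section 5 evaluates the price.

## 2. PRICE AND ECONOMY

### 2.1. Model and Excess Risk

Let $S$ be the unit sphere in $R^p$, $p\ge2$, with uniform probability $\sigma$. Put $\Theta=S^n$, $u=\sigma^n$ and $\langle a,b\rangle=\sum_i a_i'b_i$. Under the trend $\mu\in\Theta$, the data $y\in\Theta$ have distribution $P_\mu$ with $u$-density

$$f_\mu(y)=Z^{-n}\exp(\kappa\langle\mu,y\rangle),\tag{1}$$

where $\kappa>0$ is fixed and known and $Z$ is the normalizing constant. For some $0<A<1$,

$$E_\mu y_i=A\mu_i.\tag{2}$$

The mean and variance of the log-density of one observation are

$$C=\kappa A-\log Z>0,\qquad V=\kappa^2\,\mathrm{Var}_\mu(\mu_i'y_i)>0.\tag{3}$$

For $p=3$, $C=\kappa\coth\kappa-1-\log(\kappa^{-1}\sinh\kappa)$ and $V=1-\kappa^2/\sinh^2\kappa$.

*Other Sample Spaces.* Theorems 1 to 4 and their proofs hold whenever $S$ is a connected orbit of unit vectors under a compact group of orthogonal matrices, $\sigma$ is the invariant probability, and (2) holds. The proportionality in (2) is automatic if the stabilizer of a point of $S$ fixes only the multiples of that point. After centering and scaling, this covers the isotropic matrix Fisher model for rotations and for $k$-frames in $R^d$ with $k<d$, the bipolar Watson model for axes, and the complex Watson model for planar shapes. See Mardia and Jupp (2000) for these models.

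Throughout, $c$ denotes a positive constant that depends only on $S$ and $\kappa$ and may change from line to line. Constants $c_\epsilon$ and $c_\tau$ depend also on their subscripts. A *class* is a nonempty closed subset of $\Theta$. A *prior* is a probability measure on $\Theta$.

An estimator $T$ takes values in $\Theta$ and may be randomized. Its loss and risk are

$$L(T,\mu)=n^{-1}|T-\mu|^2\le4,\qquad R(T,\mu)=E_\mu L(T,\mu).\tag{4}$$

The naive estimator $y$ has constant risk $r_0=2(1-A)$. Define the maximum and average excess risks

$$\Delta_{\max}(T)=\sup_{\mu\in\Theta}R(T,\mu)-r_0,\qquad \Delta_{\rm ave}(T)=\int R(T,\mu)\,du(\mu)-r_0.\tag{5}$$

We have $L(y,\mu)-L(T,\mu)=2n^{-1}\langle T-y,\mu\rangle$. Because $f_\mu(y)=f_y(\mu)$, the posterior mean under the prior $u$ is $Ay$. Hence

$$\Delta_{\max}(T)\ge\Delta_{\rm ave}(T)=A\int\ell_T\,du,\qquad \ell_T(y)=E\{L(T,y)\mid y\}.\tag{6}$$

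In particular, the naive estimator is admissible and uniquely minimax.

Let $r(K)=\inf_T\sup_{\mu\in K}R(T,\mu)$ be the minimax risk on a class $K$. The price of attaining risk $\rho$ on $K$ is

$$\mathrm{Price}(K,\rho)=\inf\{\Delta_{\max}(T):R(T,\mu)\le\rho\text{ for every }\mu\in K\}.\tag{7}$$

For a finite measure $\pi$ on $\Theta$, write $|\pi|$ for its mass, $m_\pi=\int f_\mu\,d\pi$, and $P_\pi=\int P_\mu\,d\pi$. The economy and the capacity of $K$ are

$$\mathcal E(K)=\min_\pi\int m_\pi\log m_\pi\,du,\qquad I(K)=nC-\mathcal E(K),\tag{8}$$

the minimum being over priors on $K$. The mutual information between trend and data is $nC-\int m_\pi\log m_\pi\,du$. So $I(K)$ is the largest mutual information under a prior on $K$, and $\mathcal E(K)=I(\Theta)-I(K)$. A single trend has economy $nC$, and $\Theta$ has economy zero.

### 2.2. Main Results

*Theorem 1.* For each $0<\epsilon\le1$ there is a constant $c_\epsilon$ such that, for every $n$ and every class $K$,

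$$\mathrm{Price}(K,\rho)\ge\exp\{-\mathcal E(K)-c_\epsilon n^{1/2}\}\quad\text{if }\rho\le r_0-\epsilon,\tag{9}$$

$$\mathrm{Price}(K,\rho)\le\exp\{-\mathcal E(K)+c_\epsilon n^{1/2}\}\quad\text{if }\rho\ge r(K)+\epsilon.\tag{10}$$

Moreover,

$$r_0-r(K)\ge c\,\mathcal E(K)/n.\tag{11}$$

Consequently, a sequence of classes $K_n$ admits a fixed reduction in risk at exponentially small price if and only if $\liminf\mathcal E(K_n)/n>0$. In that case, coming within $\epsilon$ of the minimax risk on $K_n$ costs the same, on the exponential scale, as gaining only $\epsilon$.

The upper bound comes from a converse to the first inequality in (6).

*Theorem 2.* Let $0<\epsilon\le1$ and let $T$ be any estimator. Choose $0<\gamma\le1$ so that $\Delta_{\rm ave}(T)\le4e^{1-\gamma n}$; the value $\gamma=1/n$ always qualifies. Then there is an estimator $T^*$ such that

$$R(T^*,\mu)\le R(T,\mu)+\epsilon\ \text{ for every }\mu\in\Theta,\qquad \Delta_{\max}(T^*)\le\exp\{c_\epsilon\log^3(e/\gamma)\}\,\Delta_{\rm ave}(T).\tag{12}$$

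When the average excess is exponentially small in $n$, the factor in (12) does not depend on $n$. No continuity or other regularity is required of $T$.

The remainder in Theorem 1 has the right order. Let $\Phi$ be the standard normal distribution function.

*Theorem 3.* If $I(K_n)=o(n^{1/2})$ and $0<\alpha<1$, then

$$\log\mathrm{Price}(K_n,\alpha r_0)=-nC+(nV)^{1/2}\Phi^{-1}(1-\alpha)+o(n^{1/2}).\tag{13}$$

The right side is the expansion of Strassen (1962) for the logarithm of the least type II error in a level $\alpha$ test of one trend against uniform noise.

A fixed allowance $\epsilon$ is too coarse for smooth trends, where good estimators have risk tending to zero. The last theorem removes it for classes of small capacity.

*Theorem 4.* There are positive constants $c_0$ and $c$, depending only on $S$ and $\kappa$, with the following property. If $I(K)\le c_0n$ and $1\le s\le c_0n$, then for every estimator $T$ there is an estimator $T^*$ such that

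$$R(T^*,\mu)\le R(T,\mu)+ce^{-s}\ \text{ for every }\mu\in K,\qquad \Delta_{\max}(T^*)\le\exp\{-\mathcal E(K)+c(ns)^{1/2}\}.\tag{14}$$

Taking $s=\log^2n$ in (14), and applying (9) to a single trend, gives finding (c). When $S$ is a sphere, the estimators that achieve the upper bounds in all four theorems can be taken to be nonrandomized, admissible Bayes estimators for proper priors.

*Scope.* We give no algorithm for $T^*$, and $c_\epsilon$ comes from a compactness argument. Some knowledge of $\kappa$ is indispensable. To see this, suppose that $T$ is free of $\kappa$ and gains $\epsilon$ at some trend and precision. Since $|L(y,\mu)-L(T,\mu)|\le2L(T,y)^{1/2}$, we have $\ell_T\ge\epsilon^2/4$ on a set of positive measure. As $\kappa\to\infty$, the average of $R(T,\mu)$ over that set tends to the average of $\ell_T$, while $r_0\to0$. The worst excess over all trends and precisions is thus at least $\epsilon^2/4$.

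### 2.3. Economy of Some Trend Classes

In this subsection $S$ is the sphere.

*First-order Roughness.* Let $n\ge2$ and let $K$ consist of the trends with $\sum_{i=2}^n|\mu_i-\mu_{i-1}|^2\le(n-1)\delta$. Put $W=\sum_{i=2}^n y_i'y_{i-1}$. On $K$, $E_\mu W\ge(n-1)A^2(1-\delta/2)$. Under $u$ the summands of $W$ are independent, symmetric and bounded by one, so $\int e^{zW}du\le e^{(n-1)z^2/2}$. The entropy inequality (24) below then gives

$$\mathcal E(K)\ge(n-1)A^4(1-\delta/2)^2/2\quad\text{if }\delta<2.\tag{15}$$

If $\delta\ge2$, then $u(K)\ge1/2$, and the uniform prior on $K$ shows that $\mathcal E(K)\le\log2$. So this class admits superefficiency at exponentially small price exactly when its trends are less rough than independent uniform directions.

*Economical Bases.* The Kullback-Leibler divergence of $P_\mu$ from $P_\nu$ is $\kappa AnL(\mu,\nu)/2$. Mutual information is at most the mean divergence of $P_\mu$ from any fixed distribution. If $N$ trends approximate each member of $K$ with loss at most $\delta$, the equal mixture of their distributions therefore yields

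$$I(K)\le\log N+\kappa An\delta/2.\tag{16}$$

Fix an orthogonal $n\times n$ matrix $U$ and $0<b\le1$. Let $K$ consist of the trends whose $n\times p$ matrix lies within squared distance $n\delta$ of its projection on the first $\lfloor bn\rfloor$ columns of $U$. The projections are covered by at most $(3b^{-1/2})^{pbn}$ balls of radius $(bn)^{1/2}$. Two trends whose projections fall in the same ball differ by loss at most $4(b+\delta)$. Hence

$$\mathcal E(K)\ge n\{C-pb\log(3b^{-1/2})-2\kappa A(b+\delta)\}.\tag{17}$$

For small $b$ and $\delta$, Theorem 4 applies to this class, with $T$ the adaptive monotone shrinkage estimator of Beran (2000) or any competitor.

*Bounded Variation.* Let $K_n$ consist of the trends with $\sum_i|\mu_i-\mu_{i-1}|\le v$, for fixed $v$. Start a new block of indices whenever the trend has moved more than $\zeta\le1$ from its value at the start of the current block. There are at most $1+v/\zeta$ blocks. Round each starting value to a $\zeta$-net of $S$. Then (16) applies with $\delta=4\zeta^2$ and $N\le\{n(3/\zeta)^p\}^{1+v/\zeta}$. The choice $\zeta=n^{-1/3}$ gives $I(K_n)=O(n^{1/3}\log n)$. By Theorem 3, improving on all these trends at once costs the same, to second order, as improving at one of them.

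## 3. BAYES GAINS

### 3.1. Duality

Define the gain $G(T,\mu)=r_0-R(T,\mu)$, which is continuous in $\mu$. For a finite measure $\pi$, put $G(T,\pi)=\int G(T,\mu)\,d\pi$ and $G(\pi)=\sup_TG(T,\pi)\ge0$. Let

$$b_{\pi i}(y)=\int\mu_if_\mu(y)\,d\pi(\mu),\qquad g_{\pi i}=b_{\pi i}/m_\pi,\qquad H(b)=\max_{a\in S}a'b.\tag{18}$$

Here $g_{\pi i}$ is the posterior mean of $\mu_i$, so $|g_{\pi i}|\le1$. The function $H$ is positively homogeneous and 1-Lipschitz. Maximizing pointwise in $y$ gives

$$G(\pi)=\int w_\pi\,du,\qquad w_\pi=\frac2n\sum_i\{H(b_{\pi i})-y_i'b_{\pi i}\},\qquad 0\le w_\pi\le4m_\pi.\tag{19}$$

Let $\pi$ be a prior and $\theta>0$. The bound $|L(y,\mu)-L(T,\mu)|\le2L(T,y)^{1/2}$, the Cauchy-Schwarz inequality and (6) give

$$\int E_\mu\big[\{L(y,\mu)-L(T,\mu)\}1\{m_\pi<\theta\}\big]d\pi\le2\int_{m_\pi<\theta}m_\pi\ell_T^{1/2}du\le2\{\theta\Delta_{\rm ave}(T)/A\}^{1/2}.\tag{20}$$

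Therefore

$$G(T,\pi)\le\int_{m_\pi\ge\theta}w_\pi\,du+2\{\theta\Delta_{\rm ave}(T)/A\}^{1/2}.\tag{21}$$

*Lemma 1.* Let $\psi$ be continuous on a class $K$ and let $\eta\ge0$. Suppose that

$$G(\pi+\Pi)\ge\int\psi\,d\pi-\eta|\Pi|\tag{22}$$

for every prior $\pi$ on $K$ and every finite measure $\Pi$ on $\Theta$. Then some estimator $T^*$ has $G(T^*,\mu)\ge\psi(\mu)$ on $K$ and $\Delta_{\max}(T^*)\le\eta$. If $S$ is a sphere, $T^*$ can be taken to be a nonrandomized, admissible Bayes estimator.

*Proof.* By homogeneity and because $G\ge0$, (22) holds for all finite $\pi$ on $K$. The gain of $T$ depends only on $d(y)=E(T\mid y)$. These functions $d$ are the measurable maps into the convex hull of $\Theta$, and they form a convex, weak\* compact set. The pairs $(\pi,\Pi)$ of total mass one also form a convex, weakly compact set. The payoff $G(d,\pi+\Pi)-\int\psi\,d\pi+\eta|\Pi|$ is affine and continuous in each argument. Such a game has a saddle point (Sion (1958)), and by (22) its value is nonnegative. Testing the optimal $d$ against point masses gives the two inequalities.

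The optimal $d$ is Bayes for the optimal $\pi+\Pi$. For that prior, each $b_i$ in (18) is real analytic on $\Theta$ and $\int y_i'b_i\,du=A>0$, so $b_i\ne0$ almost everywhere. On a sphere the Bayes rule is therefore uniquely $b_i/|b_i|$, and a unique Bayes rule is admissible. ∎

The same minimax theorem shows that a minimax estimator on $K$ exists and that $r_0-r(K)=\min_\pi G(\pi)$, the minimum being over priors on $K$.

### 3.2. Concentrated Data Force a Gain

For $\phi\ge0$, let $\mathrm{Ent}(\phi)=\int\phi\log\phi\,du-(\int\phi\,du)\log\int\phi\,du$. Gradients are taken along the manifold $\Theta$. Every compact connected Riemannian manifold satisfies a logarithmic Sobolev inequality (Rothaus (1981)), and the constant is unchanged by taking products (Gross (1975)). Thus, for Lipschitz $F$ and every $n$,

$$\mathrm{Ent}(F^2)\le c\int|\nabla F|^2du.\tag{23}$$

We also use the entropy inequality: for bounded $\chi$,

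$$\int\phi\chi\,du\le\mathrm{Ent}(\phi)+\Big(\int\phi\,du\Big)\log\int e^\chi du.\tag{24}$$

Let $y_i\in S$ and $|g|\le1$, and let $g^\top$ be the component of $g$ tangent to $S$ at $y_i$. Unit-speed geodesics of $S$ have bounded acceleration in $R^p$. Following the one in direction $g^\top$ for a distance $z$ gives $H(g)-y_i'g\ge z|g^\top|-cz^2$. Optimizing over $z$ gives $H(g)-y_i'g\ge c|g^\top|^2$. The gradient of $m_\pi$ in $y_i$ is $\kappa m_\pi g_{\pi i}^\top$, so (19) implies

$$\int|\nabla m_\pi^{1/2}|^2du\le c\,nG(\pi).\tag{25}$$

This is a one-sided version of the identity of Brown (1971) between Bayes risk and Fisher information. By (23) and (25), $\mathrm{Ent}(m_\pi)\le cnG(\pi)$. Minimizing over priors on $K$ proves (11).

The next lemma says that a measure with bounded gain cannot send much data into, or near, a small level set of a mixture density. Its proof combines a measure-capacity inequality of the kind in Barthe and Roberto (2003) with an enlargement of the set, as in Ahlswede, Gács and Körner (1976).

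*Lemma 2.* There is a constant $c_1\ge1$, depending only on $S$ and $\kappa$, with the following property. Let $\pi_0$ be a prior and suppose that $\Omega=\{m_{\pi_0}\ge\theta\}$ is nonempty. Let $k\ge1$ be an integer, let $0<\gamma\le1$, and suppose that $\beta=e^{2\kappa k}/\theta\le e^{-\gamma n/2}$. Then $k<n$. If $\pi$ is a prior and $\Pi$ is a finite measure with $G(\pi+\Pi)\le2$ and $\beta|\Pi|\le2$, then

$$\int P_\mu(\Omega)^{1-k/n}\,d\Pi(\mu)\le c_1/\gamma.\tag{26}$$

*Proof.* Changing one coordinate of $y$ changes $\log m_{\pi_0}$ by at most $2\kappa$. So $\Omega^+=\{m_{\pi_0}\ge1/\beta\}$ contains every point that differs from a point of $\Omega$ in at most $k$ coordinates. By Markov's inequality, $u(\Omega^+)\le\beta<1$. Hence $k<n$.

Finner (1992) gives the following form of the Loomis-Whitney inequality. If $P$ is a product probability and each coordinate belongs to exactly $j$ sets $J$ of a family, then $P(\Omega)^j\le\prod_JP_J(\Omega_J)$, where the subscript denotes projection on the coordinates in $J$. Apply this to all sets of size $n-k$. For these, $P_J(\Omega_J)\le P(\Omega^+)$, and $j$ is the fraction $1-k/n$ of the number of sets. We obtain

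$$P_\mu(\Omega)^{1-k/n}\le P_\mu(\Omega^+).\tag{27}$$

Let $m=m_{\pi+\Pi}$, $M=1+|\Pi|$ and $F=\{m^{1/2}-(2M)^{1/2}\}_+$. Since $u(F>0)\le1/2$, Jensen's inequality gives $\mathrm{Ent}(F^2)\ge\log2\int F^2du$. Take $\chi=(\gamma n/2)1_{\Omega^+}$ in (24), so that $\int e^\chi du\le2$. By (23) and (25),

$$\frac{\gamma n}2\int_{\Omega^+}F^2du\le2\,\mathrm{Ent}(F^2)\le c\,nG(\pi+\Pi).\tag{28}$$

Because $m\le2F^2+4M$, it follows that $P_\Pi(\Omega^+)\le c/\gamma+4\beta M\le c/\gamma+12$. Together with (27), this proves (26). ∎

### 3.3. Mixing Two Priors

Mixing two measures could destroy the gain of each if they produced similar data but different posterior means. The following lemma limits this possibility. It allows one measure to be exponentially heavier than the other.

*Lemma 3.* Let $\tau>0$. Let $\pi_1$ be a prior, let $\lambda\ge1$ be an integer, let $t\ge\lambda$, and let $\pi_2$ be a measure with $0<|\pi_2|\le e^{2t}$. Write $m_j$ and $g_{ji}$ for $m_{\pi_j}$ and $g_{\pi_ji}$, and put $\mathcal W=\{|\log(m_2/m_1)|\le\lambda\}$. Then

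$$\int_{\mathcal W}m_1\,n^{-1}\sum_i|g_{1i}-g_{2i}|^2du\le\tau+c_\tau\lambda(t/n)^{1/2}.\tag{29}$$

*Proof.* We first control the gradient of $\log(m_1/m_2)$, and then pass from gradients to posterior means.

*Step 1.* For the moment let $\pi_2$ have any positive mass. Let $\nabla^2$ be the Laplacian on $\Theta$. Put $v=m_1/(m_1+m_2)$ and $\omega(m_1,m_2)=m_1^2m_2^2/(m_1+m_2)^3$. By the chain rule,

$$\nabla^2\frac{m_1m_2}{m_1+m_2}=(1-v)^2\nabla^2m_1+v^2\nabla^2m_2-2\,\omega(m_1,m_2)\,|\nabla\log(m_1/m_2)|^2.\tag{30}$$

The left side integrates to zero.

Write $\nabla^2f_\mu=s_\mu f_\mu$. Under $P_\mu$, the variable $s_\mu$ is a sum of $n$ independent, uniformly bounded terms. Each has mean zero, because the Laplacian of a density on $S$ integrates to zero. Hoeffding's inequality gives, for $x\ge0$,

$$E_\mu(|s_\mu|-x)_+\le cn^{1/2}e^{-x^2/(cn)}.\tag{31}$$

With $x=0$, this bounds $\int(1-v)^2\nabla^2m_1\,du$ by $cn^{1/2}$. Since $v^2m_2\le m_1$, it also gives

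$$\int v^2\nabla^2m_2\,du\le x+|\pi_2|\,cn^{1/2}e^{-x^2/(cn)}.$$

Choose $x^2=cn\log(e+|\pi_2|)$. Then

$$\int\omega(m_1,m_2)\,|\nabla\log(m_1/m_2)|^2du\le c\{n\log(e+|\pi_2|)\}^{1/2}.\tag{32}$$

*Step 2.* For a probability $Q$ on $S$ and $z\in S$, put $F_Q(z)=\int e^{\kappa\nu'z}dQ(\nu)$ and $g_Q(z)=F_Q(z)^{-1}\int\nu e^{\kappa\nu'z}dQ(\nu)$. We claim that, for all $Q_1$ and $Q_2$,

$$\int|g_{Q_1}-g_{Q_2}|^2d\sigma\le\tau+c_\tau\int|\nabla\log(F_{Q_1}/F_{Q_2})|^2d\sigma.\tag{33}$$

Both integrals are continuous functions on the weakly compact set of pairs $(Q_1,Q_2)$. Suppose that the second vanishes. Then $F_{Q_1}/F_{Q_2}$ is constant on $S$, and the constant is one because both functions integrate to $Z$. With $Q=Q_1-Q_2$,

$$0=\iint e^{\kappa\nu'z}\,dQ(\nu)\,dQ(z)=\sum_{j\ge0}\frac{\kappa^j}{j!}\Big|\int z^{\otimes j}dQ(z)\Big|^2.\tag{34}$$

All moments of $Q$ vanish, so $Q_1=Q_2$. The second integral in (33) thus has a positive lower bound on the compact set where the first is at least $\tau$. The first never exceeds 4. This proves (33).

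*Step 3.* Let $\Psi=\sum_{j=-\lambda}^{\lambda}\omega(m_1,e^jm_2)$. The $j$-th term equals $m_1x^2/(1+x)^3$ with $x=e^jm_2/m_1$. The ratio $x^2/(1+x)^3$ is at most $\min(x,1/x)$, and is at least $1/8$ on $[1,e]$. Hence $\Psi\le4m_1$ everywhere and $\Psi\ge m_1/8$ on $\mathcal W$.

Fix all coordinates of $y$ except $y_i$. As functions of $y_i$, $m_j$ is a multiple of $F_{Q_j}$ and $g_{ji}=g_{Q_j}$, where $Q_j$ is the posterior law of $\mu_i$ under $\pi_j$ given the other observations. Each $m_j$ varies with $y_i$ by a factor of at most $e^{2\kappa}$, so $\Psi$ varies by a factor of at most $e^{14\kappa}$. Insert the weight $\Psi$ in (33), integrate over the other coordinates, and average over $i$. This gives

$$\int\Psi\,n^{-1}\sum_i|g_{1i}-g_{2i}|^2du\le e^{14\kappa}\Big\{4\tau+\frac{c_\tau}n\int\Psi\,|\nabla\log(m_1/m_2)|^2du\Big\}.\tag{35}$$

Apply (32) to each measure $e^j\pi_2$, whose mass is at most $e^{3t}$. The last integral in (35) is then at most $c\lambda(nt)^{1/2}$. Rescaling $\tau$ gives (29). ∎

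## 4. FROM AVERAGE TO MAXIMUM EXCESS

This section proves Theorem 2. We must show that no contaminating measure $\Pi$ can cancel the gain that $T$ achieves under a prior $\pi$. If $\Pi$ sends much data to the region where $T$ gains, Lemma 2 shows that it creates a large gain of its own. If it does not, Lemma 3 shows that it does little damage.

Write $\Delta=\Delta_{\rm ave}(T)$. If $\Delta=0$, then $T$ is the naive estimator by (6), and there is nothing to prove. Otherwise, let $\tau=\epsilon^2/512$, take $c_\tau$ from Lemma 3, and put

$$\lambda=\Big\lceil\log\frac{64c_1}{\gamma\epsilon}\Big\rceil,\quad k=\Big\lceil\frac{c_\tau^2\lambda^3}{\tau^2}\Big\rceil,\quad \theta=\frac{A\epsilon^2}{64\Delta},\quad B=\frac{64e^{2\kappa k}}{A\epsilon^2},\quad \eta=16eB^2\Delta.\tag{36}$$

Then $\eta\le\exp\{c_\epsilon\log^3(e/\gamma)\}\Delta$. By Lemma 1 with $K=\Theta$, it suffices to prove

$$G(\pi+\Pi)\ge G(T,\pi)-\epsilon-\eta|\Pi|\tag{37}$$

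for every prior $\pi$ and every finite measure $\Pi$.

*Reductions.* Since $G(T,\pi)\le r_0<2$, we may assume that $G(\pi+\Pi)\le2$ and $\eta|\Pi|\le2$. Since $G(\pi+\Pi)\ge G(T,\pi)-4|\Pi|$, we may assume that $\eta<4$. Put $\beta=e^{2\kappa k}/\theta=B\Delta$. Then $\beta\le\eta$, and

$$\beta^2=\frac{\eta\Delta}{16e}\le e^{-\gamma n}.$$

Let $\Omega=\{m_\pi\ge\theta\}$. By (21) and the choice of $\theta$,

$$\int_\Omega w_\pi\,du\ge G(T,\pi)-\epsilon/4.\tag{38}$$

If $\Omega$ is empty, (37) follows. Otherwise Lemma 2 applies with $\pi_0=\pi$. Thus $k<n$ and

$$P_\Pi(\Omega)\le\int P_\mu(\Omega)^{1-k/n}d\Pi\le c_1/\gamma\le e^\lambda\epsilon/64.\tag{39}$$

*Splitting the Contamination.* Put $t=n\lambda/k>\lambda$. Let $\Pi_{\rm near}$ be the restriction of $\Pi$ to $\{\mu:P_\mu(\Omega)\ge e^{-t}\}$, and let $\Pi_{\rm far}=\Pi-\Pi_{\rm near}$. By (39),

$$|\Pi_{\rm near}|\le e^tP_\Pi(\Omega)\le e^{2t},\qquad P_{\Pi_{\rm far}}(\Omega)\le e^{-tk/n}\int P_\mu(\Omega)^{1-k/n}d\Pi\le\epsilon/64.\tag{40}$$

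Use the notation of Lemma 3 with $\pi_1=\pi$ and $\pi_2=\Pi_{\rm near}$. If $\Pi_{\rm near}=0$, omit the terms that involve it.

For vectors $g_1,g_2$ and scalars $0\le m_1\le m_2$, the Lipschitz property of $H$ gives

$$H(m_1g_1+m_2g_2)\ge(m_1+m_2)H(g_2)-m_1|g_1-g_2|\ge H(m_1g_1)+H(m_2g_2)-2m_1|g_1-g_2|.$$

The case $m_2\le m_1$ is symmetric. Also $w_{\Pi_{\rm near}}\ge0$, and adding $\Pi_{\rm far}$ to a measure changes $w$ by at most $4m_{\Pi_{\rm far}}$. Therefore, pointwise,

$$w_{\pi+\Pi}\ge w_\pi-4m_{\Pi_{\rm far}}-4\min(m_1,m_2)\,n^{-1}\sum_i|g_{1i}-g_{2i}|.\tag{41}$$

*Integration over $\Omega$.* By (40), the second term on the right of (41) contributes at most $\epsilon/16$ in magnitude.

Outside $\mathcal W$, we have $\min(m_1,m_2)\le e^{-\lambda}(m_1+m_2)$. Since $|g_{1i}-g_{2i}|\le2$, (39) shows that the last term contributes at most $8e^{-\lambda}(1+c_1/\gamma)\le\epsilon/4$ on $\Omega\setminus\mathcal W$.

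On $\mathcal W$, the Cauchy-Schwarz inequality, Lemma 3 and the identity $t/n=\lambda/k$ bound its contribution by

$$4\{\tau+c_\tau\lambda(\lambda/k)^{1/2}\}^{1/2}\le4(2\tau)^{1/2}=\epsilon/4.$$

Combining these three bounds with (38), and using $w_{\pi+\Pi}\ge0$ off $\Omega$, gives

$$G(\pi+\Pi)\ge\int_\Omega w_{\pi+\Pi}\,du\ge G(T,\pi)-13\epsilon/16.$$

This establishes (37) and Theorem 2. ∎

## 5. EVALUATING THE PRICE

### 5.1. Arbitrary Classes

Let $\pi^*$ attain the minimum in (8), and write $m^*=m_{\pi^*}$ and $\mathcal E=\mathcal E(K)$. Differentiating (8) in the direction of a point mass gives

$$E_\mu\log m^*\ge\mathcal E\quad\text{for every }\mu\in K.\tag{42}$$

Equality holds for $\pi^*$-almost every $\mu$, because the $\pi^*$-average of the left side is $\mathcal E$. This is the familiar optimality condition for channel capacity (Kemperman (1974)).

A function of $n$ independent variables that changes by at most $2\kappa$ with each of them exceeds its mean by $x$ with probability at most $e^{-x^2/(2\kappa^2n)}$ (McDiarmid (1989)). Apply this to $\pm\log m^*$, as Polyanskiy and Verdú (2014) do for output densities of codes. For $\mu\in K$ and $x>0$,

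$$P_\mu\{\log m^*<\mathcal E-x\}\le e^{-x^2/(2\kappa^2n)},\qquad P_{\pi^*}\{\log m^*\ge\mathcal E+x\}\le e^{-x^2/(2\kappa^2n)}.\tag{43}$$

*Proof of Theorem 1.* Inequality (11) was proved in Section 3.2. Put $x=\kappa\{2n\log(16/\epsilon)\}^{1/2}$, so that both bounds in (43) equal $\epsilon/16$.

Suppose that $T$ has risk at most $r_0-\epsilon$ on $K$. Apply (21) with $\pi=\pi^*$ and $\theta=e^{\mathcal E+x}$. By (19) and (43),

$$\epsilon\le G(T,\pi^*)\le\epsilon/4+2\{e^{\mathcal E+x}\Delta_{\rm ave}(T)/A\}^{1/2}.$$

With (6), this proves (9).

For (10), let $T$ equal a minimax estimator for $K$ on $\Omega=\{\log m^*\ge\mathcal E-x\}$, and let $T=y$ elsewhere. By (43), its risk on $K$ is at most $r(K)+\epsilon/4$. By (6) and Markov's inequality, $\Delta_{\rm ave}(T)\le4u(\Omega)\le4e^{x-\mathcal E}$. Apply Theorem 2 with allowance $\epsilon/2$ and $\gamma=1/n$, and note that $\log^3(en)\le cn^{1/2}$. ∎

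### 5.2. Classes of Small Capacity

Where a mixture density is nearly as large as $e^{nC}$, its posterior locates the true trend, whatever that trend may be.

*Lemma 4.* For each $\delta>0$ there is $a>0$, depending only on $S$, $\kappa$ and $\delta$, with the following property. Let $\pi$ be any prior and let $\tilde\mu$ be drawn from the posterior given $y$. Then, for every $\mu\in\Theta$,

$$P_\mu\{\log m_\pi(y)\ge n(C-a),\ L(\tilde\mu,\mu)>\delta\}\le3e^{-an}.\tag{44}$$

*Proof.* Put $z=\min\{A\delta/4,\ A^2\delta^2/(64\kappa)\}$ and $a=\min\{z^2/2,\ A^2\delta^2/128\}$. Let $\mathcal T=\{|\langle\mu,y\rangle-nA|\le nz\}$. Hoeffding's inequality gives $P_\mu(\mathcal T^c)\le2e^{-an}$.

If $L(\nu,\mu)>\delta$, then $E_\nu\langle\mu,y\rangle<nA(1-\delta/2)$ by (2), and so $P_\nu(\mathcal T)\le e^{-nA^2\delta^2/32}$. On $\mathcal T\cap\{\log m_\pi\ge n(C-a)\}$, we have $f_\mu/m_\pi\le e^{n(\kappa z+a)}$. The part of the probability (44) that lies in $\mathcal T$ is therefore at most

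$$e^{n(\kappa z+a)}\int_{L(\nu,\mu)>\delta}P_\nu(\mathcal T)\,d\pi(\nu)\le e^{-an}.\qquad∎$$

*Proof of Theorem 3.* For $0<\alpha_1<1$, define $\theta_n$ by $\log\theta_n=nC+(nV)^{1/2}\Phi^{-1}(\alpha_1)$. The joint law of $\log f_\mu(y)$ and $L(y,\mu)$ under $P_\mu$ does not depend on $\mu$. By the central limit theorem and the law of large numbers,

$$E_\mu[L(y,\mu)1\{f_\mu<\theta_n\}]\to\alpha_1r_0.\tag{45}$$

For the lower bound, take $\alpha_1>\alpha$ and $\nu\in K_n$, and suppose that $R(T,\nu)\le\alpha r_0$. Inequality (20) for the point mass at $\nu$, together with (45), gives

$$(\alpha_1-\alpha)r_0-o(1)\le2\{\theta_n\Delta_{\rm ave}(T)/A\}^{1/2}.$$

Hence $\log\mathrm{Price}(K_n,\alpha r_0)\ge-\log\theta_n-O(1)$.

For the upper bound, take $\alpha_1<\alpha$. Let $T$ be a draw from the $\pi^*$-posterior when $m^*\ge\theta_n$, and let $T=y$ otherwise. For $\mu\in K_n$, (42) gives $E_\mu\log(f_\mu/m^*)\le I(K_n)$. Also $E_\mu\log^+(m^*/f_\mu)\le E_\mu(m^*/f_\mu)=1$. Thus

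$$E_\mu|\log(f_\mu/m^*)|\le I(K_n)+2=o(n^{1/2}).$$

So (45) remains true, uniformly on $K_n$, with $m^*$ in place of $f_\mu$. By Lemma 4 with $\delta$ arbitrarily small, the contribution of $\{m^*\ge\theta_n\}$ to the risk tends to zero uniformly. Therefore $\sup_{K_n}R(T,\mu)\to\alpha_1r_0$, while $\Delta_{\rm ave}(T)\le4/\theta_n$. Theorem 2 with $\epsilon=(\alpha-\alpha_1)r_0/2$ and $\gamma=1/n$ now gives $\log\mathrm{Price}(K_n,\alpha r_0)\le-\log\theta_n+O(\log^3n)$.

Letting $\alpha_1\to\alpha$ in both bounds proves (13). ∎

*Proof of Theorem 4.* Let $\delta=r_0/36$ and take $a$ from Lemma 4. Inequality (44) persists when $a$ is decreased. By Hoeffding's inequality, we may thus assume also that $P_\mu\{L(y,\mu)<r_0/2\}\le e^{-an}$. Put

$$x=\kappa(2ns)^{1/2},\quad k=\lceil s/a\rceil,\quad \Omega=\{\log m^*\ge\mathcal E-x\},\quad \beta=e^{2\kappa k+x-\mathcal E},\quad \gamma=\min(C,1).$$

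Choose $c_0\le a$ so small that the hypotheses imply $I(K)+x\le an$ and $\beta\le e^{-nC/2}$. By (43), $P_\mu(\Omega^c)\le e^{-s}$ on $K$. In particular $\Omega$ is nonempty, and Lemma 2 applies with $\pi_0=\pi^*$.

Let $\tilde\mu$ be drawn from the $\pi^*$-posterior. Define $T_1=y$ off $\Omega$. On $\Omega$, let $T_1=T$ if $L(T,\tilde\mu)\le4\delta$, and let $T_1=\tilde\mu$ otherwise. If $y\in\Omega$ and $L(\tilde\mu,\mu)\le\delta$, the triangle inequality gives

$$L(T_1,\mu)\le\min\{L(T,\mu),\,9\delta\},\qquad 9\delta=r_0/4.$$

By Lemma 4, it follows that

$$G(T_1,\mu)\ge G(T,\mu)-16e^{-s}\ \text{ on }K,\qquad G(T_1,\mu)\ge\frac{r_0}4P_\mu(\Omega)-18e^{-an}\ \text{ on }\Theta.\tag{46}$$

So $G(T_1,\mu)$ can be negative only if $P_\mu(\Omega)\le(72/r_0)e^{-an}$. In any case $G(T_1,\mu)\ge-4P_\mu(\Omega)$. Because $k<n$ and $ak\ge s$, these two facts give

$$G(T_1,\mu)\ge-ce^{-s}P_\mu(\Omega)^{1-k/n}\quad\text{for every }\mu\in\Theta.\tag{47}$$

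Let $\pi$ be a prior on $K$ and let $\Pi$ be a finite measure. If $G(\pi+\Pi)\le2$ and $\beta|\Pi|\le2$, then (46), (47) and (26) yield

$$G(\pi+\Pi)\ge G(T_1,\pi)+G(T_1,\Pi)\ge G(T,\pi)-ce^{-s}.$$

If either condition fails, then $G(\pi+\Pi)\ge G(T,\pi)-\beta|\Pi|$, since $G(T,\pi)<2$. Thus (22) holds with $\psi=G(T,\cdot)-ce^{-s}$ and $\eta=\beta$. Finally, $\log\beta\le-\mathcal E+c(ns)^{1/2}$, so Lemma 1 gives (14). ∎
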